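# The Cost of Monotonicity in Higher-Order Constrained Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cathcart Burn, Ong and Ramsay proved that a system of higher-order constrained Horn clauses is solvable in the standard semantics exactly when it is solvable by monotone relations. We show that this reduction cannot be strengthened to preserve definable or computable solutions. Over integer linear arithmetic, four clauses and a goal can have a first-order definable standard solution and no computable monotone one. There is also a single system over pure equality that has a first-order definable standard solution in every structure, but no such monotone solution in any infinite structure with a decidable theory. We then show that the Galois connections behind the reduction have no cheaper substitute. We construct a first-order definable relation such that, over a countably infinite domain, no monotone relation between its monotone interior and its monotone closure is Borel. Over finite domains, such intermediate relations can be given polynomial-size circuits, for every first-order definable relation, if and only if NP ⊆ P/poly.

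## 1 Introduction

A solver for constrained Horn clauses usually establishes solvability by producing formulas for the unknown relations. For higher-order clauses, Cathcart Burn, Ong and Ramsay [2017] proposed to confine the search to monotone relations, among which least models exist and refinement types have a natural meaning. Their justification is a theorem: a problem has a standard solution if and only if it has a monotone one. Ong and Wagner [2019] proved the same invariance for continuous and Henkin semantics.

These theorems concern the existence of solutions. This paper asks whether the restriction is also harmless for solutions that can be written down or computed.

Consider a loop on integer triples $(a,b,c)$ that tests whether $c=ab$. If $b>0$ it steps to $(a,b-1,c-a)$, and if $b<0$ it steps to $(a,b+1,c+a)$. If $b=0$ it accepts when $c=0$ and rejects otherwise. Write $\mathit{Step}$, $\mathit{Acc}$ and $\mathit{Rej}$ for these linear constraints.

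A program runs the loop and logs the visited states in a set $f$. If the loop accepts, the program audits the log: it repeatedly advances all the logged states, and fails if a rejecting state appears. The program is safe if the clauses

$$
\begin{array}{lrcl}
\text{(C1)} & \mathit{Check}\ f &\Leftarrow& \exists x.\ f\,x \wedge \mathit{Rej}(x)\\
\text{(C2)} & \mathit{Check}\ f &\Leftarrow& \mathit{Check}\ (\lambda y.\ \exists x.\ f\,x\wedge \mathit{Step}(x,y))\\
\text{(C3)} & \mathit{Log}\ f\ x &\Leftarrow& \mathit{Acc}(x)\wedge \mathit{Check}\ f\\
\text{(C4)} & \mathit{Log}\ f\ x &\Leftarrow& \exists y.\ \mathit{Step}(x,y)\wedge \mathit{Log}\ (f\cup\{y\})\ y
\end{array}
$$

have a model that refutes the goal $\exists x.\ \mathit{Log}\ \{x\}\ x$.

Safety has a simple explanation. A finished log is closed under $\mathit{Step}$ and contains no rejecting state. This is a first-order property of $f$, and it yields a standard solution in linear arithmetic.

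However, subsets of a closed set need not be closed. A monotone solution that makes $\mathit{Check}$ false of a log must also make it false of each singleton inside the log. It must therefore distinguish accepted triples from rejected ones, and so it defines multiplication.

*Definable and computable solutions.* With a different loop, every monotone solution of the same four clauses separates two recursively inseparable sets (Theorem 1). For problems over linear arithmetic whose parameters are individuals and first-order relations, nothing harder can be forced (Theorem 2). For the same class of problems, an expansion of linear arithmetic avoids the loss of definable solutions exactly when it defines multiplication (Theorem 3). The loss does not depend on arithmetic: one problem over pure equality exhibits it in every infinite structure with a decidable theory (Theorem 4).

*Monotone approximations.* The reduction replaces a relation $t$ by its monotone interior $\mathsf U(t)$. The other canonical approximation is the monotone closure $\mathsf L(t)$. Each introduces second-order quantifiers, and one might hope to find something simpler between them. For some first-order definable $t$ on a countably infinite domain, no monotone relation in that interval is even Borel (Theorem 5). On finite domains, every choice can be NP-hard under non-uniform reductions (Theorem 6). The construction also separates the two semantics, for constant-depth circuits, on problems with neither recursion nor logs (Corollary 1).

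Section 2 fixes the definitions. Section 3 treats solutions of particular problems, and Section 4 treats monotone approximations. Related work is in Section 5 and open questions are in Section 6. One invariant is verified in the appendix.

## 2 Problems and solutions

We follow Cathcart Burn et al. [2017], working over one structure $A$ at a time. Constraints are first-order formulas of $A$, with equality. We write $\mathcal Z$ for $(\mathbb Z,0,1,+,<)$. The constraints in our examples are quantifier-free, allowing congruences in the case of $\mathcal Z$.

*Problems.* Goal terms are built from variables and constraints by $\wedge$, $\vee$, $\exists$, abstraction and application. A *problem* consists of finitely many relational unknowns, finitely many clauses $X\,\bar x\Leftarrow G$, and a goal formula. A *standard solution* interprets the unknowns by arbitrary relations so that the clauses hold and the goal is false. A *monotone solution* does the same in the hierarchy of hereditarily monotone relations.

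*Flat problems.* A relational sort is *flat* if each of its arguments has the sort $\iota$ of individuals or a sort $\iota^k\to o$ with $k\ge1$. A problem is *flat* if its unknowns have flat sorts and its bound variables have sorts $\iota$ or $\iota^k\to o$. All problems in this paper are flat.

For argument tuples, write $\bar e\le\bar e'$ if corresponding individuals are equal and corresponding relations are included. Every relation of sort $\iota^k\to o$ is monotone. Hence a monotone solution of a flat problem is just a standard solution in which each unknown is upward closed for $\le$.

*The reduction.* At a flat sort, the adjoints of Cathcart Burn et al. [2017, §4.3] are

$$
\mathsf U(t)(\bar e)\iff \forall \bar e'\ge\bar e.\ t(\bar e'),
\qquad
\mathsf L(t)(\bar e)\iff \exists \bar e'\le\bar e.\ t(\bar e').
$$

The proof of their Theorem 2 shows that $\mathsf U$, applied to each unknown, turns a standard solution into a monotone one. We therefore call a problem *solvable* without naming the semantics.

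*Symbolic solutions.* A relation of flat sort is *symbolic* over $A$ if it is defined by a parameter-free first-order formula of $A$ in which the relational arguments occur as extra predicate symbols. Negation is unrestricted. A solution is symbolic if all its relations are.

A refinement typing of a flat problem gives a symbolic monotone solution, by taking the largest relation of each type [Cathcart Burn et al. 2017, §§5.2–5.4]. Finite intersections and universally quantified individual ("ghost") parameters, interpreted as meets, only add conjunctions and universal quantifiers to its definition. Our lower bounds on symbolic monotone solutions therefore cover these extensions too.

*PA degrees.* Let $K_i$ be the set of $n$ such that the $n$th program returns $i$ on input $n$. A set has *PA degree* if it computes a set that contains $K_1$ and is disjoint from $K_0$. No such set is computable. Every such set computes a model of each satisfiable, recursively enumerable propositional theory [Soare 2016, Ch. 10].

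**Remark 1.** We use set notation for goal terms, so $f\cup\{y\}$ means $\lambda z.\,f\,z\vee z=y$. The strict clause format of Cathcart Burn et al. does not allow such arguments. To conform to it, replace each argument $\lambda\bar y.H$, with free variables $\bar z$, by $K\,\bar z$ for a new unknown $K$, and add the clause $K\,\bar z\,\bar y\Leftarrow H$.

A symbolic standard solution extends by interpreting $K$ as $\lambda\bar z\bar y.H$. A monotone solution of the new problem restricts to one of the old, because $K\,\bar z$ includes $\lambda\bar y.H$. So the separations of Section 3 hold in either format, at the price of a few more clauses.

## 3 Symbolic solutions

### 3.1 Logging a run

A *deterministic system* over $A$ consists of constraints $\mathit{Step}$, $\mathit{Acc}$ and $\mathit{Rej}$ on states in $A^d$, subject to two conditions. First, $\mathit{Step}$ is a partial function. Second, $\mathit{Acc}$ and $\mathit{Rej}$ are disjoint sets of states without successors. The *audit problem* of the system consists of (C1)–(C4) and the goal from the introduction.

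**Lemma 1.** *Every audit problem has a symbolic standard solution. In every monotone solution, $\mathit{Check}\ \{x\}$ is true if the run from $x$ rejects and false if it accepts.*

*Proof.* Say that $v$ *leaks from* $f$ if
$$f\,v\wedge\big(\mathit{Rej}(v)\vee\exists w.\ \mathit{Step}(v,w)\wedge\neg f\,w\big).$$
Interpret $\mathit{Check}\ f$ as "some state leaks from $f$", and $\mathit{Log}\ f\ x$ as "some state other than $x$ leaks from $f$".

- (C1) holds because a rejecting member of $f$ leaks.
- For (C2), let $f'$ be the image of $f$, and let $v$ leak from $f'$. Then $v$ is the successor of some $u\in f$. If $v\notin f$, then $u$ leaks from $f$. If $v\in f$, any successor of $v$ lies in $f'$, so $v$ is rejecting and leaks from $f$.
- (C3) holds because an accepting state leaks from no set.
- For (C4), let $y$ be the successor of $x$, and let $v\ne y$ leak from $f\cup\{y\}$. Then $v$ leaks from $f$. Also $v\ne x$, because $x$ is not rejecting and its only successor is $y$.

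The goal is false, since only $x$ can leak from $\{x\}$.

Now take a monotone solution and a complete run $x_0,\dots,x_n$. If $x_n$ rejects, (C1) gives $\mathit{Check}\ \{x_n\}$, and repeated use of (C2) gives $\mathit{Check}\ \{x_0\}$.

Suppose that $x_n$ accepts. As the goal is false, so is $\mathit{Log}\ \{x_0\}\ x_0$. By (C4), $\mathit{Log}\ \{x_0,\dots,x_i\}\ x_i$ is false for each $i$. By (C3), $\mathit{Check}\ \{x_0,\dots,x_n\}$ is false. By monotonicity, so is $\mathit{Check}\ \{x_0\}$. ∎

**Theorem 1.** *There is a flat problem over $\mathcal Z$, with four clauses and only unary relation parameters, that has a symbolic standard solution, while the restriction of every monotone solution to finite arguments has PA degree. In particular, no monotone solution is symbolic or computable on finite arguments.*

*Proof.* Take a deterministic counter machine that accepts the inputs in $K_0$ and rejects those in $K_1$. Let its control states be $0,\dots,m-1$. Following Minsky [1967], code the configuration $(q,n_1,\dots,n_k)$ by the integer $m\,p_1^{n_1}\cdots p_k^{n_k}+q$, where the $p_i$ are distinct primes.

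Instructions become multiplications, divisions and divisibility tests by constants. We obtain a deterministic system over $\mathcal Z$ with $d=1$. Let $x_n$ code the initial configuration on input $n$. By Lemma 1, in every monotone solution of the audit problem, $\{n:\mathit{Check}\ \{x_n\}\}$ contains $K_1$ and avoids $K_0$.

Finally, symbolic relations are computable on finite arguments, because the theory of $\mathcal Z$ is decidable. ∎

### 3.2 Matching upper bounds

Fix a flat problem $\Pi$. A *fact* is a pair $(X,\bar e)$ of an unknown and an argument tuple whose relations are finite. A set $S$ of facts determines a monotone valuation $\alpha_S$, in which $X\,\bar e$ holds if $(X,\bar e')\in S$ for some $\bar e'\le\bar e$.

Let $H(\Pi)$ be the following propositional Horn theory. Its variables are the facts, and $S_0$ ranges over finite sets of facts.

1. $(X,\bar e)\to(X,\bar e')$, whenever $\bar e\le\bar e'$.
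2. $\bigwedge S_0\to(X,\bar e)$, whenever the body of a clause for $X$ is true at $\bar e$ under $\alpha_{S_0}$.
3. $\neg\bigwedge S_0$, whenever the goal is true under $\alpha_{S_0}$.

**Lemma 2.** *If $\Pi$ is solvable, then $H(\Pi)$ is satisfiable. If $S$ is a model of $H(\Pi)$, then $\alpha_S$ is a monotone solution whose true facts are exactly $S$.*

*Proof.* Let $S$ be the set of true facts of a monotone solution $\alpha$. Then $\alpha_{S_0}\subseteq\alpha$ for every $S_0\subseteq S$. Since goal formulas are monotone, $S$ satisfies $H(\Pi)$.

For the second claim, eliminate relational existentials by substituting the universal relation, which is valid under monotone valuations. Put all formulas in $\beta$-normal $\eta$-long form.

By induction, a formula that is true under $\alpha_S$ remains true when $S$ and the values of its relation variables are replaced by suitable finite subsets. The only case needing comment is an atom $X\,\bar N$. It is true because a single fact lies below its arguments, and this amounts to finitely many true instances of smaller formulas.

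So a body that is true at $\bar e$ under $\alpha_S$ is true at some finite $\bar e'\le\bar e$ under some $\alpha_{S_0}$ with $S_0\subseteq S$ finite. By (2), the head is true. Likewise, (3) makes the goal false. By (1), the true facts of $\alpha_S$ are exactly $S$. ∎

**Theorem 2.** *Let $D$ have PA degree. Every solvable flat problem over $\mathcal Z$ has a monotone solution whose restriction to finite arguments is computable from $D$.*

*Proof.* The side conditions in (2) and (3) are sentences of linear arithmetic, so $H(\Pi)$ is decidable. It is satisfiable, so $D$ computes a model of it. Apply Lemma 2. ∎

Let $\Pi_\times$ be the audit problem from the introduction.

**Theorem 3.** *For every expansion $A$ of $\mathcal Z$, the following are equivalent.*

1. *Every flat problem over $A$ with a symbolic standard solution has a symbolic monotone solution.*
2. *$\Pi_\times$ has a symbolic monotone solution over $A$.*
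3. *Multiplication is definable in $A$.*
4. *Every solvable flat problem over $A$ has a symbolic monotone solution.*

*Proof.* Lemma 1 shows that (1) implies (2), and (4) trivially implies (1).

Assume (2). The loop of $\Pi_\times$ always halts and preserves $c-ab$. By Lemma 1, $\neg\mathit{Check}\ \{(a,b,c)\}$ defines $c=ab$. This gives (3).

Assume (3), and let $\Pi$ be solvable. Facts, finite sets and finite sequences can now be coded definably by integers. As $\Pi$ has finitely many clauses, membership in $H(\Pi)$ is a definable property of codes. So is the existence of a finite derivation of a fact. Hence the least model $S$ of $H(\Pi)$ is definable. The solution $\alpha_S$ says that some coded member of $S$ lies below the arguments, so it is symbolic. ∎

### 3.3 Equality alone

Over an infinite set with equality, every solvable first-order Horn problem has a quantifier-free solution, because its least model is invariant under permutations. Relation parameters change this, since they let a program allocate fresh names and link them into counters.

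**Theorem 4.** *There is a flat problem whose constraints use only equality, such that:*

1. *it has a symbolic standard solution over every structure, given by the same formulas;*
2. *if it has a symbolic monotone solution over an infinite structure $A$, then the theory of $A$ has PA degree, and so is undecidable.*

The problem describes a program that runs the machine of Theorem 1 twice on the same input. The program fails if the first run accepts and the second rejects.

We assume that the machine starts in state $q_0$, with its input in counter 1, and halts in $\mathit{acc}$ or $\mathit{rej}$. Every other state has either one *increment* transition, or a *zero* transition and a *decrement* transition on the same counter.

*Stores.* An individual $z$ represents zero. It is a parameter of every unknown, is passed unchanged, and is omitted below. A *store* $\sigma=(u,s,\bar x)$ consists of a set $u$ of unused names, a binary predecessor relation $s$, and one individual $x_i$ for each counter.

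For a transition $\tau$ on counter $i$, the guard $g_\tau(\sigma,\bar y)$ requires $y_j=x_j$ for $j\ne i$, together with the condition in this table.

| $\tau$ | condition | new store $\sigma^\tau=(u^\tau,s^\tau,\bar y)$ |
|---|---|---|
| increment | $u\,y_i$ | $(u\setminus\{y_i\},\ s\cup\{(y_i,x_i)\},\ \bar y)$ |
| decrement | $s\,x_i\,y_i$ | $(u,s,\bar y)$ |
| zero | $x_i=z\wedge y_i=z$ | $(u,s,\bar y)$ |

Here $u\setminus\{y_i\}$ is the goal term $\lambda a.\,u\,a\wedge a\ne y_i$. We write $+$ for an increment of counter 1. A *node* of $s$ is $z$ or an element of the domain of $s$.

*Clauses.* A log $f$ is a set of pairs $(q,\bar x)$, represented by one relation for each control state. Write $\sigma_0=(u_0,s_0,\bar x_0)$, and let $p$ and $h$ be binary relations. Clauses (E3) and (E5) have one instance for each transition $\tau:q\to q'$.

$$
\begin{array}{lrcl}
\text{(E1)}&\mathit{In}\ \sigma&\Leftarrow&\exists\bar y.\ g_+(\sigma,\bar y)\wedge\mathit{In}\ \sigma^+\\
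\text{(E2)}&\mathit{In}\ \sigma&\Leftarrow&\mathit{Run}_{q_0}\ \sigma\ \sigma\ \{(q_0,\bar x)\}\\
\text{(E3)}&\mathit{Run}_q\ \sigma_0\ \sigma\ f&\Leftarrow&\exists\bar y.\ g_\tau(\sigma,\bar y)\wedge\mathit{Run}_{q'}\ \sigma_0\ \sigma^\tau\ (f\cup\{(q',\bar y)\})\\
\text{(E4)}&\mathit{Run}_{\mathit{acc}}\ \sigma_0\ \sigma\ f&\Leftarrow&\mathit{Rerun}_{q_0}\ \sigma_0\ s\ f\ \{(a,a):a\text{ is a node of }s_0\}\\
\text{(E5)}&\mathit{Rerun}_q\ \sigma\ p\ f\ h&\Leftarrow&\exists\bar y.\ g_\tau(\sigma,\bar y)\wedge\mathit{Rerun}_{q'}\ \sigma^\tau\ p\ f\ h^\tau\\
\text{(E6)}&\mathit{Rerun}_{\mathit{rej}}\ \sigma\ p\ f\ h&\Leftarrow&\mathsf{true}
\end{array}
$$

In (E5),
$$h^\tau=h\cup\{(a,a'):\exists b\,b'.\ s^\tau a\,b\wedge p\,a'\,b'\wedge h\,b\,b'\}.$$
The goal is $\exists z.\ \mathit{In}\ (\lambda a.\,a\ne z,\ \emptyset,\ (z,\dots,z))$.

*Proof of Theorem 4.* For (1), the relation $h$ matches names of the second run with names of the first. This lets a first-order invariant say that the second run follows the log. Appendix A gives the invariant and checks each clause.

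For (2), take a monotone solution over an infinite $A$. Choose distinct $a_0=z,a_1,\dots,a_n$, and put
$$\sigma^{(n)}=\big(A\setminus\{a_0,\dots,a_n\},\ \{(a_j,a_{j-1}):1\le j\le n\},\ (a_n,z,\dots,z)\big).$$
By the goal and (E1), $\mathit{In}\ \sigma^{(n)}$ is false.

In every store reached from $\sigma^{(n)}$ by guarded updates, $s$ is a finite tree with root $z$, and $u$ is the infinite set of non-nodes. Read the depth of $x_i$ as the value of counter $i$. Then each step of the machine on input $n$ can be matched by a guarded update.

If $n\in K_0$, then (E2)–(E4) show that $\mathit{Rerun}_{q_0}\ \sigma^{(n)}\ p\ f\ h$ is false for some $p,f,h$. By monotonicity, $\mathit{Rerun}_{q_0}\ \sigma^{(n)}\ \emptyset\ \emptyset\ \emptyset$ is false. If $n\in K_1$, then (E6) and (E5) show that the same atom is true. Neither conclusion depends on the choice of the $a_j$.

If the solution is symbolic, the statement that this atom holds for some distinct $a_0,\dots,a_n$ is a first-order sentence, computable from $n$. So the theory of $A$ computes a set separating $K_1$ from $K_0$. ∎

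## 4 Between the adjoints

Call a monotone relation $r$ a *monotone approximation* of $t$ if
$$\mathsf U(t)\subseteq r\subseteq\mathsf L(t).$$
This is a weak requirement. It forces $r$ to be true only where $t$ is true at all larger arguments, and false only where $t$ is false at all smaller ones.

It is met by every order-preserving retraction $\Phi$ onto the monotone relations, since
$$\mathsf U(t)=\Phi(\mathsf U(t))\subseteq\Phi(t)\subseteq\Phi(\mathsf L(t))=\mathsf L(t).$$
A lower bound for all monotone approximations therefore applies to every such replacement for $\mathsf U$.

### 4.1 Points and lines

We identify bits with elements of $\mathbb F_2$. Let $I$ and $J$ be non-empty sets, and let $R\subseteq 2^I\times2^J$. We read $R(x,w)$ as "$w$ is a witness for the instance $x$", and write $Y$ for the set of instances that have a witness.

We encode a pair of instances $x,y$ in two ways. A *low* set also carries a witness for $y$, and a *high* set also carries a witness for $x$. If a low set is included in a high set, monotonicity forces $r$ to be false at the first or true at the second. We arrange that either value certifies the instance whose witness is missing from that set. The difficulty is to keep $t$ simple on the sets in between, and for this each of them must reveal one witness in full.

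*The ground set.* Let $\Omega$ be the disjoint union of:

- a *rail*, which is a copy of $\{0,1\}$, for each $(\ell,i)\in\{1,2\}\times I$;
- a *cell*, which is a copy of the plane $\mathbb F_2^2$, for each $(j,k)\in J\times J$.

We call $j$ the row of the cell and $k$ its column.

*Low and high sets.* Let $x,y\in2^I$, $v,w\in2^J$ and $B,C\in2^{J\times J}$. The subsets $\mathsf{lo}(x,y,w,B)$ and $\mathsf{hi}(x,y,v,C)$ of $\Omega$ both have $\{x_i\}$ on rail $(1,i)$ and $\{y_i\}$ on rail $(2,i)$. In cell $(j,k)$:

- $\mathsf{lo}(x,y,w,B)$ has the single point $(w_k,B_{jk})$;
- $\mathsf{hi}(x,y,v,C)$ has the line $\{(a,\ v_ja+C_{jk}):a\in\mathbb F_2\}$.

Writing $(v\otimes w)_{jk}=v_jw_k$, we have

$$\mathsf{lo}(x,y,w,B)\ \subseteq\ \mathsf{hi}(x,y,v,B+v\otimes w).\tag{$*$}$$

*The relation $t_R$.* For $Z\subseteq\Omega$, define $t_R(Z)$ by the first case that applies.

1. If $Z$ misses some rail or cell entirely, then $t_R(Z)$ is false.
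2. If $Z$ contains a whole rail, or two points of one cell with the same first coordinate, then $t_R(Z)$ is true.

In the remaining cases the rails spell out instances $x$ and $y$, and $Z$ meets each cell in a point or a non-vertical line.

3. Suppose that every column has a cell in which $Z$ is a point. Let $w_k=1$ if and only if some such point in column $k$ has first coordinate 1. Then $t_R(Z)$ is $R(y,w)$.
4. Otherwise some column consists entirely of lines, so every row contains a line. Let $v_j=1$ if and only if some line in row $j$ has slope 1. Then $t_R(Z)$ is $\neg R(x,v)$.

Suppose that $I$ and $J$ are finite disjoint unions of powers of the domain, and that $R$ is first-order definable using only equality. Then a subset of $\Omega$ is a tuple of relations on the domain. The case distinctions, and the decoded $x,y,v,w$, are first-order definable from that tuple. So $t_R$ is symbolic over equality, by a formula independent of the domain.

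Call $\mathsf{lo}(x,y,w,B)$ *positive* if $x\notin Y$ and $R(y,w)$. Call $\mathsf{hi}(x,y,v,C)$ *negative* if $R(x,v)$ and $y\notin Y$. A monotone relation on subsets of $\Omega$ is *admissible* if it is true at all positive sets and false at all negative sets.

**Lemma 3.** *The relation $t_R$ is true at every superset of a positive set and false at every subset of a negative set. Hence every monotone approximation of $t_R$ is admissible.*

*Proof.* Let $Z$ include the positive set $\mathsf{lo}(x,y,w,B)$. Case 1 cannot apply, and case 2 gives true. Otherwise the rails of $Z$ spell out $x$ and $y$. In case 3, a cell $(j,k)$ holding one point holds $(w_k,B_{jk})$. So the decoded witness is $w$, and the value is true. In case 4 the value is true because $x$ has no witness.

Let $Z$ be included in the negative set $\mathsf{hi}(x,y,v,C)$. Case 1 gives false, and case 2 cannot apply. Otherwise the rails again spell out $x$ and $y$. In case 3 the value is false because $y$ has no witness. In case 4, every line in row $j$ has slope $v_j$. So the decoded witness is $v$, and the value is false.

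Thus $\mathsf U(t_R)$ is true at positive sets, and $\mathsf L(t_R)$ is false at negative sets. ∎

### 4.2 Infinite domains

Over a countable domain, tuples of relations form a Cantor space. Every symbolic relation is a Borel subset of it, whatever the background structure. We use two classical results.

- If $X$ and $W$ are Polish spaces and $E\subseteq X\times W$ is Borel, then the set of $x$ whose section $E_x$ is non-meagre is Borel [Kechris 1995, Theorem 16.1].
- Isomorphism between binary relations on $\mathbb N$ is not Borel [Friedman and Stanley 1989].

**Theorem 5.** *There is a relation $t$ of flat sort, symbolic over equality, that has no Borel monotone approximation on a countably infinite domain. In particular, it has no symbolic monotone approximation over any countably infinite structure.*

*Proof.* Take the domain to be $\mathbb N$. Let instances be pairs $(G,H)$ of binary relations, and let $R((G,H),w)$ say that $w$ is the graph of an isomorphism from $G$ to $H$. Thus $J=\mathbb N^2$. Put $t=t_R$, and suppose that $r$ is a Borel monotone approximation of $t$.

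Let $S_\infty$ be the Polish group of permutations of $\mathbb N$, each identified with its graph in $2^J$. Write $gG$ for the image of $G$ under $g$, so that $g$ is a witness for $(G,gG)$. In the Polish space $W=S_\infty\times S_\infty\times2^{J\times J}$, define

$$
\begin{aligned}
P_{G,H}&=\{(g,h,B):\ r\text{ is false at }\mathsf{lo}((G,gH),(G,hG),h,B)\},\\
Q_{G,H}&=\{(g,h,C):\ r\text{ is true at }\mathsf{hi}((G,gG),(G,hH),g,C)\}.
\end{aligned}
$$

We claim that $G\cong H$ if and only if $P_{G,H}\cup Q_{G,H}$ is non-meagre.

If $G\not\cong H$, all the displayed low sets are positive and all the displayed high sets are negative. By Lemma 3, both $P_{G,H}$ and $Q_{G,H}$ are empty.

Next suppose that $H=G$. The map $\theta(g,h,B)=(g,h,B+g\otimes h)$ is a continuous involution of $W$, hence a homeomorphism. By $(*)$ and the monotonicity of $r$,
$$W=P_{G,G}\cup\theta^{-1}(Q_{G,G}).$$
By the Baire category theorem, $P_{G,G}$ or $Q_{G,G}$ is non-meagre.

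Finally, suppose that $H=\pi G$ for a permutation $\pi$. Then $P_{G,H}$ is the preimage of $P_{G,G}$ under $(g,h,B)\mapsto(g\pi,h,B)$. Likewise $Q_{G,H}$ is the preimage of $Q_{G,G}$ under $(g,h,C)\mapsto(g,h\pi,C)$. Both maps are homeomorphisms, so one of the two sets is non-meagre. This proves the claim.

The displayed low and high sets depend continuously on all their parameters. So $P_{G,H}\cup Q_{G,H}$ is the section at $(G,H)$ of a Borel set. By the claim and the first cited result, isomorphism is Borel. This contradicts the second. ∎

The bound is tight. For every symbolic $t$, the relation $\mathsf L(t)$ is analytic and $\mathsf U(t)$ is co-analytic, and the Borel sets are exactly those that are both.

### 4.3 Finite domains

For finite index sets, an averaging argument replaces Baire category. Circuits may use negation freely.

**Lemma 4.** *Let $I$ and $J$ be finite, and let $r$ be admissible. Then the condition $x\in Y$ is a disjunction of at most $2(|I|+1)$ copies of $r$ or $\neg r$, in which every input bit is a constant, a bit of $x$, or a negated bit of $x$.*

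*Proof.* Choose a witness $w^y$ for each $y\in Y$. For $y\in Y$ and $B\in2^{J\times J}$, define the test
$$T_{y,B}(x)\ =\ \neg r(\mathsf{lo}(x,y,w^y,B))\ \vee\ r(\mathsf{hi}(y,x,w^y,B)).$$
Here $x$ affects only the rails, so the inputs of $r$ have the required form. If $x\notin Y$, the low set is positive and the high set is negative. So a test accepts only members of $Y$.

Let $x,y\in Y$, and put $C=B+w^x\otimes w^y$. By $(*)$, either $r$ is false at $\mathsf{lo}(x,y,w^y,B)$, or it is true at $\mathsf{hi}(x,y,w^x,C)$. Hence
$$T_{y,B}(x)\ \vee\ T_{x,C}(y).$$

For any non-empty $S\subseteq Y$, the map $(x,y,B)\mapsto(y,x,C)$ is a bijection of $S\times S\times2^{J\times J}$. Under the uniform distribution the two disjuncts therefore have the same probability, which must be at least $1/2$. So some single test accepts at least half of $S$.

Start from $S=Y$, and repeatedly remove the instances accepted by such a test. As $|Y|\le2^{|I|}$, at most $|I|+1$ tests exhaust $Y$. ∎

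**Theorem 6.** *The following are equivalent.*

1. *For every relation $t$ that is symbolic over equality and has only relational arguments, there are monotone approximations of $t$ on the domains $\{1,\dots,n\}$ with circuits of size polynomial in $n$.*
2. *$\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Moreover, there is a single $t$ for which the conclusion of (1) implies (2).*

*Proof.* As a property of truth tables, $\mathsf L(t)$ is in NP: guess smaller arguments and evaluate a fixed first-order formula. So (2) implies (1).

Conversely, let $R(x,w)$ say that the three sets $w$ form a proper colouring of the graph $x$, and take $t=t_R$. Here $|I|=n^2$. By Lemmas 3 and 4, polynomial-size circuits for any monotone approximations of $t$ give polynomial-size circuits for 3-colourability. ∎

In Section 3, a standard solution could make an unknown false at a log and yet true at its subsets. The last result shows that a gap remains when the problem itself rules this out.

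**Corollary 1.** *For each $n$ there is a flat, recursion-free problem over $\mathcal Z$, of size polynomial in $n$, with one clause and one unknown $X:(\iota\to o)\to o$. It has the following properties, for a set $\Omega$ of $O(n^2)$ integers.*

1. *Its standard solutions are exactly the relations that are true on a certain upward closed family and false on a certain downward closed family.*
2. *One standard solution is computed from the restriction of its argument to $\Omega$ by a circuit of constant depth and polynomial size.*
3. *For each fixed $d\geq 1$, every monotone solution, restricted to subsets of $\Omega$, needs depth-$d$ circuits of size at least $2^{\varepsilon n^{1/d}}$ for large $n$, where $\varepsilon>0$ depends only on $d$.*

*Proof.* Take $I=J=\{1,\dots,n\}$. Let $R(x,w)$ say that $w_1=x_1$, that $w_i=w_{i-1}+x_i$ in $\mathbb F_2$ for $i>1$, and that $w_n=1$. Then $Y$ is the set of strings of odd parity. Identify $\Omega$ with a set of integers, and represent bits by integer variables constrained to $\{0,1\}$. The clause and the goal are

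$$X\,f\ \Leftarrow\ \exists x\,y\,w\,B.\ \ x\notin Y\wedge R(y,w)\wedge\bigwedge_{e\in\Omega}\big(e\notin\mathsf{lo}(x,y,w,B)\vee f\,e\big),$$

$$\exists x\,y\,v\,C\,g.\ \ R(x,v)\wedge y\notin Y\wedge X\,\big(\lambda e.\ g\,e\wedge e\in\mathsf{hi}(x,y,v,C)\big).$$

They require exactly that $X$ is true above the positive sets and false below the negative sets. This gives (1). By Lemma 3, $f\mapsto t_R(f\cap\Omega)$ is a solution, and its definition gives (2).

A monotone solution is admissible on subsets of $\Omega$. By Lemma 4, a depth-$d$ circuit of size $s$ for it yields a depth-$(d+1)$ circuit of size $O(ns)$ for parity. By Håstad [1986], such unbounded fan-in circuits for parity have size at least $2^{cn^{1/d}}$, for a constant $c>0$ depending only on $d$. This gives (3). ∎

## 5 Related work

*Semantics of higher-order Horn clauses.* The framework, the adjoints and the reduction are due to Cathcart Burn et al. [2017]. Ong and Wagner [2019] derive invariance across semantics from a refutationally complete resolution calculus. Pham et al. [2018] reduce solvability to first-order clauses by defunctionalisation. These results preserve the existence of solutions. We know of no earlier separation of the standard and monotone semantics by definability or computability of solutions.

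*Refinement types.* Cathcart Burn et al. give an untypable problem, and suggest recovering relative completeness with the extra parameters of Unno et al. [2013], whose completeness proof codes closures in arithmetic. Katsura et al. [2020] strengthen the subtyping relation. The untypable problem of Cathcart Burn et al. has a symbolic monotone solution, so it exposes a limit of their types. Our problems have none, so their obstruction applies to every type language that denotes symbolic monotone relations.

*Non-computable invariants.* Apt et al. [1979] showed that decidable assertions do not suffice for Hoare logic, and that an auxiliary coordinate restores completeness. Blass and Gurevich [2001] sharpened the negative result to single loops. Section 3 builds on this contrast and on the familiar device of history variables. What it adds is that monotonicity erases a history held in a relation parameter, so both sides of the contrast occur in one problem.

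*Monotone versus positive definitions.* A monotone property can be easy to define or compute, yet hard without negation [Ajtai and Gurevich 1987; Tardos 1988; Kuperberg 2021; Cavalar and Oliveira 2023]. Our bounds allow negation and restrict only the relation being defined. Dyck's theorem separates an analytic upward closed family from any disjoint analytic family by a monotone Borel family [Kechris 1995, §28]. Theorem 5 shows that this fails for an upward closed and a downward closed co-analytic family, even when a first-order formula separates them.

*Restoring monotonicity.* Awasthi et al. [2014] and Gergatsouli et al. [2020] prove exponential query lower bounds for making a black-box function monotone, under their respective correctness requirements. Those bounds rely on hiding a violation of monotonicity inside an oracle. In Section 4 the relation is given by a fixed, known formula, and the bounds concern the monotone relation itself.

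Three ingredients of that section are borrowed. The identity $B+C=vw$ in each cell is the correlation of Popescu and Rohrlich [1994]. The halving argument in Lemma 4 adapts Ko's [1983] proof that P-selective sets have small circuits. The use of category over a group in Theorem 5 follows Vaught [1974].

## 6 Conclusion and future work

The passage to monotone relations preserves solvability, but it can remove every symbolic and every computable solution, already when all parameters are individuals or first-order relations. Nor does any order-preserving retraction onto the monotone relations preserve first-order definability. To handle our examples, a solver that builds explicit solutions must admit non-monotone ones or use a richer language, for instance one with quantifiers over relations.

Two questions remain. Our upper bounds are proved only for flat problems, and we do not know the exact cost of the reduction at higher orders. Also, Theorem 3 classifies only expansions of linear arithmetic. For other infinite structures, Theorem 4 gives a necessary condition for symbolic solutions to be preserved, and we do not have a full characterisation.

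## A Supplementary material for Section 3

### A.1 Proof of Theorem 4(1)

A binary relation is *proper* if it is a partial function undefined at $z$. A store $(u,s,\bar x)$ is *good* if $s$ is proper, $u$ contains no node of $s$, and every $x_i$ and every value of $s$ is a node.

Guarded updates preserve goodness and satisfy $s\subseteq s^\tau$. For an increment, this is because $y_i$ is not a node, so the new pair keeps $s$ proper, and $y_i$ is removed from $u$. For the other transitions, $y_i$ is $z$ or a value of $s$.

For a binary relation $p$, call $(q',\bar y)$ a *$p$-successor* of $(q,\bar x)$ if there is a transition $q\to q'$ on some counter $i$ such that $y_j=x_j$ for $j\ne i$, and:

- $p\,y_i\,x_i$ holds, if the transition is an increment;
- $p\,x_i\,y_i$ holds, if it is a decrement;
- $x_i=y_i=z$, if it is a zero transition.

Successors persist when $p$ grows. If $g_\tau(\sigma,\bar y)$ holds for $\tau:q\to q'$, then $(q',\bar y)$ is an $s^\tau$-successor of $(q,\bar x)$.

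Interpret each unknown by the **negation** of the following first-order invariant.

- For $\mathit{In}\ \sigma$: the store $\sigma$ is good.
- For $\mathit{Run}_q\ \sigma_0\ \sigma\ f$: both stores are good and $s_0\subseteq s$. The log $f$ contains $(q_0,\bar x_0)$ and $(q,\bar x)$. Every member of $f$ other than $(q,\bar x)$ has an $s$-successor in $f$.
- For $\mathit{Rerun}_q\ \sigma\ p\ f\ h$: the store $\sigma$ is good, $p$ is proper, and
  - (a) every member of $f$ whose control state is not $\mathit{acc}$ has a $p$-successor in $f$;
  - (b) if $h\,a\,a'$, then either $a=a'=z$, or $s\,a\,b\wedge p\,a'\,b'\wedge h\,b\,b'$ for some $b,b'$;
  - (c) some $(q,\bar x')\in f$ satisfies $h\,x_j\,x'_j$ for all $j$.

The initial store is good, so the goal is false. The invariant of $\mathit{Rerun}_{\mathit{rej}}$ is unsatisfiable by (a) and (c), since no transition leaves $\mathit{rej}$. So (E6) holds.

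For each other clause, we show that the invariant of the head, together with the guard, implies the invariant of the atom in the body.

*(E1) and (E2).* The first is preservation of goodness. In the second, the only member of the log is the current configuration.

*(E3).* The configuration $(q,\bar x)$ acquires the $s^\tau$-successor $(q',\bar y)$ in the new log. All other old members keep their successors.

*(E4).* Here $p=s$, which is proper, and the new store is $\sigma_0$. Condition (a) holds because the only exempt member of $f$ is $(\mathit{acc},\bar x)$. For (b), a node $a\ne z$ of $s_0$ has $s_0\,a\,b$ for some node $b$, and then $s\,a\,b$ holds too. For (c), take $(q_0,\bar x_0)$, whose components are nodes of $s_0$.

*(E5).* Goodness is preserved, and properness of $p$ and condition (a) are unchanged. Condition (b) holds for the old pairs because $s$ and $h$ only grow. It holds for the new pairs by the definition of $h^\tau$.

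For (c), take $(q,\bar x')\in f$ as in the invariant of the head. Since $\tau$ leaves $q$, we have $q\ne\mathit{acc}$. By (a), $(q,\bar x')$ has a $p$-successor $(q'',\bar y')\in f$, along some transition $\tau'$. Both $\tau$ and $\tau'$ act on the same counter $i$, and neither changes the others. It suffices to show that $\tau'=\tau$ and $h^\tau y_i\,y'_i$.

If $\tau$ is an increment, it is the only transition from $q$. We have $s^\tau y_i\,x_i$, $p\,y'_i\,x'_i$ and $h\,x_i\,x'_i$. Hence $h^\tau y_i\,y'_i$.

Otherwise, apply (b) to the pair $(x_i,x'_i)$.

- If both components are $z$, properness excludes a decrement on either side. So $\tau$ and $\tau'$ are the zero transition, and $(y_i,y'_i)=(x_i,x'_i)\in h$.
- If $s\,x_i\,b$, $p\,x'_i\,b'$ and $h\,b\,b'$, properness shows that neither component is $z$. So $\tau$ and $\tau'$ are the decrement. As $s$ and $p$ are partial functions, $(y_i,y'_i)=(b,b')\in h$.

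The argument makes no assumption about the structure, so the same formulas give a standard solution over every structure. ∎
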